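# On Degraded Relay Channels with Noncausal State Information: No Finite-Letter Capacity Formula

Claude

*Autonomous unpublished manuscript*

*Abstract*— The capacity of the physically degraded relay channel has a single-letter formula when the source and the relay learn the state causally. We prove that when they know it noncausally, the capacity is given by no formula that uses a fixed number of channel uses and auxiliary random variables of bounded cardinality. This holds for fixed alphabets and a binary state. The proof finds the capacity of an explicit two-parameter family of channels to first order in a limit. On this family the normalized cost of causality tends to a step function with infinitely many steps, which no such formula can produce. In particular, the formula suggested by Gel'fand–Pinsker binning falls strictly below the capacity.

## I. INTRODUCTION

Shannon [1] showed that a channel whose state is known causally at the transmitter has capacity $\max I(U;Y)$, with $U$ independent of the state $S$. The noncausal capacity of Gel'fand and Pinsker [2] is obtained from it by a simple rule: let $U$ depend on $S$, and subtract $I(U;S)$.

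Sigurjónsson and Kim [3] carried Shannon's theorem over to the physically degraded relay channel of Cover and El Gamal [4]. With causal state information at the source and the relay, the capacity is

$$C_{\rm c}=\max\ \min\{I(U,U_1;Y),\ I(U;Y_1|U_1,S)\},\tag{1}$$

where the maximum is over $p(u,u_1)$, $x=f(u,s)$ and $x_1=f_1(u_1,s)$. The rule then suggests that the noncausal capacity is

$$R_{\rm GP}=\sup\ \min\{I(U,U_1;Y)-I(U,U_1;S),\ I(U;Y_1|U_1,S)\},\tag{2}$$

with $p(u,u_1|s)$ in place of $p(u,u_1)$. The authors of [3] remark that causality simplifies such problems, and they close by asking about its cost.

The noncausal capacity is known for the degraded Gaussian channel with additive interference [5], and when the destination also knows the state [6]. Decode-and-forward is optimal in both cases. Bounds for a state known only at the relay or only at the source appear in [7], [8]. To our knowledge the general discrete problem has remained open.

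We show that (2) is not the capacity, and that no other finite-letter formula is. Thus noncausal state information takes the degraded relay channel outside the class of problems that admit a solution like (1).

What a single-letter solution should mean was discussed by Körner [9]. We use the classical notion, with cardinality bounds; a wider one without them is studied in [10], [11]. Results such as [12] refute one proposed formula, whereas ours excludes all formulas of the classical kind. Uncomputability has been shown for large Gaussian networks [13]. The logical tool we use, o-minimality, has been applied to a different capacity problem in [14].

Several ingredients of the proof have precedents. Describing the relay's next input to it in advance is an idea of [8]. A selection between two bits, with different roles, appears in [15]. The trade-off between generator weight and error floor is familiar from update-efficient codes [16], and the benefit of analog transmission against an observer with side information from [17]. Our converse differentiates entropies with respect to an erasure probability, as in [18], [19].

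Section II states the results. Section III evaluates (1) and (2) on our family of channels, and Section IV finds its noncausal capacity. Logarithms are to base 2, and $h$ is the binary entropy function.

## II. PHYSICALLY DEGRADED RELAY CHANNELS

*Definition 1:* A physically degraded relay channel with state has finite alphabets, an i.i.d. state sequence, and a memoryless law

$$p(y,y_1|x,x_1,s)=p(y_1|x,x_1,s)\,p(y|y_1,x_1,s).$$

A noncausal code consists of an encoder $X^n(W,S^n)$, relay functions $X_{1i}(Y_1^{i-1},S^n)$ and a decoder $\hat W(Y^n)$. The message $W$ is uniform and independent of $S^n$. The capacity $C$ is the supremum of the rates achievable with vanishing average error probability.

*Definition 2:* A subset of $\mathbb R^m$ is *definable* if it is described by a finite formula built from real constants, $+$, $\times$, $\exp$, $=$, $<$, Boolean connectives and quantifiers over real variables. For fixed alphabets, a function of the channel law has a *finite-letter formula* if its graph is definable.

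This covers every expression built from entropies over a fixed number of channel uses and finitely many auxiliary variables whose cardinalities are bounded in terms of the channel alphabets. Markov constraints, auxiliary receivers and nested suprema and infima are allowed. It covers (1), where $U$ and $U_1$ may be taken to be the maps $f(U,\cdot)$ and $f_1(U_1,\cdot)$ themselves.

*Theorem 1:* The noncausal capacity of the physically degraded relay channel has no finite-letter formula. This holds already for $|\mathcal S|=2$, $|\mathcal X|=64$, $|\mathcal X_1|=4$, $|\mathcal Y_1|=324$ and $|\mathcal Y|=1944$.

The proof uses the following channels.

*Definition 3:* Let $0<\delta<1/2$ and $0<\kappa<1$, and put

$$\epsilon=\tfrac12+\delta,\qquad C_0=5-4\delta .$$

The state $S$ is a fair bit. The source sends $X=(A,B)$, where $A\in\{0,1\}^4$ and $B=(B(0),B(1))\in\{0,1\}^2$. The relay sends two bits $X_1=(V,J)$. Write

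$$T=B(S),\qquad N=B(1-S).$$

The outputs are $Y_1=(\tilde A,B)$ and $Y=(\bar A,B,\bar J,\bar S)$, formed with independent noise as follows.

- $\tilde A$ is $A$ with each bit erased with probability $\delta$.
- $\bar A$ is $\tilde A$ with each surviving bit erased with probability $1/(2-2\delta)$. The overall erasure probability is $\epsilon$.
- $\bar J=J$ if $V=T$. Otherwise $\bar J$ is a fresh fair bit.
- $\bar S$ is $S$ erased with probability $\kappa$.

This channel is physically degraded and has the alphabet sizes of Theorem 1.

*Theorem 2:* Let $t>0$ be a noninteger and let $\kappa=\delta^t$. As $\delta\to0$, the channel of Definition 3 satisfies

$$C_{\rm c}=C_0-\frac\kappa2+o(\kappa),\qquad R_{\rm GP}=C_0-\frac\kappa2+o(\kappa),\tag{3}$$

$$C=C_0-\frac\kappa2+2^{-\lceil t\rceil-1}\kappa+o(\kappa).\tag{4}$$

Equation (4), and hence Theorem 1, also holds if the relay sees the state only causally or not at all.

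The integer $\lceil t\rceil$ is a Hamming distance. At rates near $C_0$ the relay must learn $T$ in advance but must not learn $N$. What the source tells it therefore depends on the state, and this disturbs the destination whenever the state is erased. If a change of one state alters only $d$ transmitted bits, the disturbance is itself erased with probability about $2^{-d}$. The price is an error floor of order $\delta^d$ at the relay, which is affordable when $d>t$. The converse shows that no code can interpolate between integer values of $d$.

*Proof of Theorem 1:* Wilkie's theorem [20] states that every definable subset of $\mathbb R$ is a finite union of points and intervals.

Suppose $C$ has a finite-letter formula. The law in Definition 3 is a rational function of $(\delta,\kappa)$, so $C(\delta,\kappa)$ has a definable graph. Consider the set of $t>0$ having a neighborhood on which

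$$t'\longmapsto\lim_{\delta\to0}\frac{5-4\delta-C(\delta,\delta^{t'})}{\delta^{t'}}$$

exists and is constant. Powers, limits and neighborhoods can all be expressed in the language of Definition 2, so this set is definable. By (4) it equals $(0,\infty)\setminus\mathbb Z$, a contradiction. ∎

## III. CAUSAL CODING AND BINNING

We begin with a bound that is used in both converses.

*Lemma 1:* Let $M$ be jointly distributed with $S^n$. Suppose $X^n$ is a function of $(M,S^n)$ and $X_{1i}$ is a function of $(M,S^n,Y_1^{i-1})$. Then

$$I(M;Y^n)-I(M;S^n)\le n(C_0-\kappa)+H(S^n|M,\bar A^n,B^n,\bar S^n)-\sum_{i=1}^n\mathsf P(V_i\ne T_i).\tag{5}$$

If the left side is at least $n(C_0-\kappa)$, then $\sum_i\mathsf P(V_i\ne T_i)\le n\kappa$.

*Proof:* Let $\mathcal E$ be the erasure pattern of $(\bar A^n,\bar S^n)$. It is a function of $Y^n$ and is independent of $(M,S^n)$. Counting unerased bits gives

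$$H(Y^n|\mathcal E)\le n\bigl(4(1-\epsilon)+3+1-\kappa\bigr)=n(C_0+1-\kappa).$$

Since $(\bar A^n,B^n,\bar S^n)$ is a function of $(M,S^n,\mathcal E)$,

$$\begin{aligned}
H(Y^n|M,\mathcal E)&\ge H(\bar A^n,B^n,\bar S^n|M,\mathcal E)+H(\bar J^n|M,S^n,Y_1^n,\mathcal E)\\
&=H(S^n|M)-H(S^n|M,\bar A^n,B^n,\bar S^n)+\sum_i\mathsf P(V_i\ne T_i).
\end{aligned}$$

Subtracting gives (5). The last claim follows from $H(S^n|\bar S^n)=n\kappa$. ∎

*Proof of (3):* For achievability, let the bits of $A,V,J,N$ be independent and fair. In (1) take $U_1=(V,J)$ and $U=(A,V,N)$, and let the source set $B(S)=V$ and $B(1-S)=N$. The two terms equal $C_0-\kappa/2$ and $C_0$. Hence

$$R_{\rm GP}\ge C_{\rm c}\ge C_0-\kappa/2.\tag{6}$$

For the converse, take auxiliaries of any finite cardinality for which both terms in (2) are at least $C_0-\kappa$. Lemma 1 with $n=1$ and $M=(U,U_1)$ gives $\mathsf P(V\ne T)\le\kappa$. It also bounds the first term by

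$$C_0-\kappa+\kappa H(S|U_1,B).$$

The second term is at most $4(1-\delta)+h(\kappa)+H(N|U_1,S)$. Therefore $H(N|U_1,S)\ge1-o(1)$.

Let $v(s)$ be the first bit of $f_1(U_1,s)$. By Pinsker's inequality, $N\ne v(1-S)$ with probability at least $1/2-o(1)$. So with probability at least $1/2-o(1)$, exactly one $s$ satisfies $B(s)=v(s)$. This event is determined by $(U_1,B)$, and on it that $s$ equals $S$ unless $V\ne T$. Fano's inequality gives $H(S|U_1,B)\le1/2+o(1)$, which proves (3). ∎

## IV. THE NONCAUSAL CAPACITY

We now prove (4). Throughout, $d=\lceil t\rceil$, so that

$$\delta^d=o(\kappa),\qquad \kappa\log(1/\kappa)=o(\delta^{d-1}).\tag{7}$$

The relay uses no state information in the code below, and it has all of $S^n$ in the converse. This accounts for the last sentence of Theorem 2.

### A. Achievability

Let $k=2^d$. Form a binary $k\times4k$ matrix whose row $i$ has ones in position $i$ and in the positions $k+i+2^l$, $1\le l\le d-1$. Each row has weight $d$.

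A nonzero difference of two powers of 2 determines both powers, so two rows share at most one position. A sum of $j\ge1$ rows therefore has weight at least $j+j\max(d-j,0)\ge d$. Thus the matrix generates a code of dimension $k$ that corrects $d-1$ erasures. For $n$ a multiple of $k$, let $G$ be the $n\times4n$ block diagonal matrix made of $n/k$ copies of it.

Fix a small $\eta>0$ and put

$$\sigma=2\binom{4k}{d}\delta^d,\qquad R_0=3-4\delta-\frac\kappa2(1-\epsilon^d)-\eta .$$

We use block Markov coding. Each block has $n$ main channel uses followed by $\lceil n\sigma\rceil$ extra ones. The message of block $b$ consists of a uniform string $\mathbf B_b\in\{0,1\}^{2n}$ and a uniform index $m_b\le 2^{nR_0}$. Let $\mathbf T_b\in\{0,1\}^n$ be the bits of $\mathbf B_b$ selected by the states of that block.

*Codebook generation.* For each index $m$, draw $c(m)\in\{0,1\}^{4n}$ and $c'(m)\in\{0,1\}^n$. For each $v\in\{0,1\}^n$, draw a label $\beta(v)$ of $\lceil n\sigma\rceil$ bits. All draws are uniform and independent, and are made afresh for each block.

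*Encoding.* In the main part of block $b$ the source sends $\mathbf B_b$ through $B$, and

$$c(m_b)\oplus\mathbf T_{b+1}G$$

through $A$. This is where it uses future states. In the extra part it sends $\beta(\mathbf T_{b+1})$ through $B$. In block $b+1$ the relay sends its estimate of $\mathbf T_{b+1}$ through $V$ and its estimate of $c'(m_b)$ through $J$.

*Decoding at the relay.* The relay looks for the unique $(m,v)$ such that $c(m)\oplus vG$ agrees with its unerased bits and $\beta(v)$ is the received label. The counts below hold with probability tending to one as $n\to\infty$.

There are $4n(1-\delta)+o(n)$ unerased bits. Since $R_0+1<4(1-\delta)$, the union bound rules out every $m\ne m_b$. At most a fraction $\sigma/2+o(1)$ of the inner codewords suffer $d$ or more erasures. Hence at most $2^{n\sigma/2+o(n)}$ candidates for $v$ remain, and the label identifies the right one.

*Decoding at the destination.* If the relay has decoded correctly, the destination receives $\mathbf B_{b+1}$ and $c'(m_b)$ exactly. It knows bit $i$ of $\mathbf T_{b+1}$ unless $S_i$ is erased and $B_i(0)\ne B_i(1)$. An unknown bit has no effect on its observation of block $b$ if all $d$ positions of row $i$ of $G$ are erased. So only $\frac{n\kappa}2(1-\epsilon^d)+o(n)$ unknown bits matter.

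The destination looks for the unique $m$ that matches $c'(m_b)$ and, for some value of these bits, matches the unerased part of block $b$. A wrong index passes with probability at most

$$2^{-n\left(1+4(1-\epsilon)-\frac\kappa2(1-\epsilon^d)\right)+o(n)}=2^{-n(R_0+\eta)+o(n)}.$$

The error probability therefore vanishes.

The final block carries no new index. Letting the number of blocks grow and $\eta\to0$ gives

$$C\ge\frac{C_0-\frac\kappa2(1-\epsilon^d)}{1+\sigma}.$$

By (7), this is the lower bound in (4).

### B. Converse

From now on $o(\cdot)$ refers to $\delta\to0$, and all estimates are uniform in the block length. For each small $\delta$, Fano's inequality and (6) give a code with

$$\frac1nI(W;Y^n)\ge C-\kappa^2\ge C_0-\kappa .\tag{8}$$

Let $\mathcal H_i=(S^n,A^{i-1},B^{i-1})$. Number the bits of $A^n$ in time order as $a_1,\dots,a_{4n}$, and let $F$ be the set of positions erased at the relay. Then $V_i$ is a function of $(\mathcal H_i,F)$, and $F$ is independent of $(W,S^n)$. By Lemma 1 and Fano's inequality,

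$$\frac1n\sum_i\mathsf P(V_i\ne T_i)\le\kappa,\qquad\frac1n\sum_iH(T_i|\mathcal H_i)\le h(\kappa).\tag{9}$$

Moreover,

$$I(W;Y^n)\le H(A^n,B^n|S^n)\le\sum_i\bigl[4+H(T_i|\mathcal H_i)+H(N_i|\mathcal H_i)\bigr].$$

Together with (8) and (9), this gives

$$\frac1n\sum_iH(N_i|\mathcal H_i)\ge1-o(1).\tag{10}$$

*A family of observers.* Let $A^{(\lambda)}$ be $A^n$ with each bit erased with probability $\lambda$, independently of everything else. Let $Q$ be an independent uniform time index. Write $S=S_Q$, $T=T_Q$, $N=N_Q$, and put

$$Z=\bigl(Q,\,W,\,B^n,\,A^{(\lambda)},\,(\bar S_i)_{i\ne Q}\bigr).$$

For $\lambda=\epsilon$ we have $H(S^n|W,\bar A^n,B^n,\bar S^n)\le n\kappa H(S|Z)$. By (5) and (8), it suffices to prove

$$H(S|Z)\big|_{\lambda=\epsilon}\le\tfrac12+2^{-d-1}+o(1).\tag{11}$$

We will vary $\lambda$, using the following elementary identity. If a random set $\mathcal R$ contains each position independently with probability $\lambda$, then for every set function $\psi$,

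$$\lambda\,\frac{\partial}{\partial\lambda}\mathsf E\,\psi(\mathcal R)=\sum_j\mathsf E\bigl[\psi(\mathcal R)-\psi(\mathcal R\setminus\{j\})\bigr].\tag{12}$$

Fix an integer $L\ge3$. Lemmas 2 and 3 below hold uniformly for $\epsilon\le\lambda\le1-1/L$.

*A blurred past.* Let $\Omega=(W,B^n,A^{(\lambda)},\bar S^n)$. Given $\Omega$, use fresh randomness to draw bits $\hat a_1,\dots,\hat a_{4n}$ *independently*, each $\hat a_j$ with the conditional law of $a_j$. Call this string $\hat A^n$.

Let $E$ be the set of times at which the state is erased. All statements involving $Q$ are henceforth conditioned on $Q\notin E$. This does not change the law of $(Z,S,A^n)$. Given $(Z,S)$, the bits $\hat a_j$ are now independent, with laws $q_{S,j}(\cdot|Z)$, where

$$q_{s,j}(a|z)=\mathsf P(a_j=a\,|\,Z=z,S=s).$$

Put

$$\mathcal J=\{1,\dots,4(Q-1)\},\qquad D=\bigl(Q,B^{Q-1},(\bar S_i)_{i\ne Q}\bigr),\qquad\Pi=(D,S,\hat a_{\mathcal J}).$$

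Note that $D$ is a function of $Z$, and that $F$ is independent of $(Z,\Pi)$. The next lemma says that the blurred past $\Pi$ still hides $N$, and still reveals $T$ after the relay's erasures.

*Lemma 2:* We have $H(N|\Pi)\ge1-o(1)$. Also, there is a binary function $g$ with

$$p_e:=\mathsf P\bigl\{g(D,S,F,\hat a_{\mathcal J\setminus F})\ne B_Q(S)\bigr\}=o(\delta^{d-1}).$$

*Proof:* By (12), $\lambda\frac\partial{\partial\lambda}H(A^n|\Omega)=\sum_jH(a_j|\Omega)$. The right side is nondecreasing in $\lambda$, and $0\le H(A^n|\Omega)\le n\kappa$. Integrating over $[\lambda,1]$ gives $\sum_jH(a_j|\Omega)\le Ln\kappa$.

Since $2p(1-p)\le h(p)$, it follows that $\sum_j\mathsf P(\hat a_j\ne a_j)\le Ln\kappa$. Hence $\Xi=(E,S_E,\hat A^n\oplus A^n)$ satisfies, by (7),

$$\frac1nH(\Xi)\le h(\kappa)+\kappa+4h(L\kappa)=o(\delta^{d-1}).$$

Let $\Pi_i=(\bar S^n,\hat A^{i-1},B^{i-1})$. It is a function of $(\mathcal H_i,\Xi)$, and $(\mathcal H_i,N_i)$ is a function of $\mathcal H_{i+1}$. The chain rule gives

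$$\sum_iH(N_i|\Pi_i)\ge\sum_iH(N_i|\mathcal H_i,\Xi)\ge\sum_iH(N_i|\mathcal H_i)-H(\Xi).$$

The first claim follows from (10), since $\mathsf P(i\in E)=\kappa$.

Next, let $\Pi_i'$ consist of $F$ together with $\Pi_i$, with the bits of $\hat A^{i-1}$ in $F$ deleted. Let $T_i^*=T_i\mathbf 1\{i\notin E\}$. Then $V_i$ is a function of $(\Pi_i',\Xi)$, and $(\Pi_i',T_i^*)$ is a function of $\Pi_{i+1}'$. By the chain rule and (9),

$$\sum_iH(T_i^*|\Pi_i')\le H(\Xi)+\sum_iH(T_i^*|\Pi_i',\Xi)\le H(\Xi)+nh(\kappa).$$

The left side equals $n(1-\kappa)H(T|D,S,F,\hat a_{\mathcal J\setminus F})$. Take $g$ to be the most likely value of $T$, whose error probability is at most this conditional entropy. ∎

*Revealing positions.* Fix $0<\gamma<1/2$ and define

$$\pi(z)=\min_s\mathsf P(S=s|Z=z),\qquad\pi_j(z,a)=\min_s\mathsf P(S=s|Z=z,a_j=a),$$

$$\iota(z)=\sum_{j=1}^{4n}I(S;a_j|Z=z).$$

Call $z$ *regular* if $\pi(z)\ge\gamma$ and $\iota(z)\le L$. Call the value $a$ at position $j$ *revealing* if $\pi_j(z,a)<\gamma^2$. Let

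$$K=\{j\in\mathcal J:\pi_j(Z,\hat a_j)<\gamma^2\}.$$

The next lemma is where the integer $d$ enters.

*Lemma 3:* $\ \mathsf E\bigl[|K|\,\mathbf 1\{Z\text{ regular}\}\bigr]\ge d\bigl(\mathsf P(Z\text{ regular})-\tfrac12\bigr)-o(1)$.

*Proof:* We proceed in three steps.

1) *The positions outside $K$ have a bounded likelihood ratio.* For regular $Z$, let

$$r_j=\frac{q_{S,j}(\hat a_j|Z)}{q_{1-S,j}(\hat a_j|Z)}\in(0,\infty].$$

By Bayes' rule, $\gamma^3\le r_j\le\gamma^{-3}$ for $j\in\mathcal J\setminus K$. We claim that for regular $Z$,

$$\mathsf E\Bigl[\prod_{j\in\mathcal J\setminus(K\cup F)}r_j\ \Big|\ Z,S,F\Bigr]\le c:=\exp(2L\gamma^{-5}).\tag{13}$$

Fix a regular $z$, a state $s$ and a position $j$. Abbreviate $q=q_{s,j}(a|z)$ and $q'=q_{1-s,j}(a|z)$, and ignore values $a$ for which both vanish. Pinsker's inequality, applied to the posterior law of $S$, gives

$$I(S;a_j|Z=z)\ge\frac{\gamma^2}2\sum_a\frac{(q-q')^2}{\max(q,q')}.$$

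For a nonrevealing $a$ we have $\max(q,q')\le\gamma^{-3}q'$. For a revealing $a$, Bayes' rule gives $\min(q,q')\le\frac12\max(q,q')$, so $|q-q'|\le2(q-q')^2/\max(q,q')$. Therefore

$$\begin{aligned}
\sum_{a\text{ nonrevealing}}q\Bigl(\frac q{q'}-1\Bigr)&=\sum_{a\text{ nonrevealing}}\frac{(q-q')^2}{q'}+\sum_{a\text{ revealing}}(q'-q)\\
&\le2\gamma^{-5}I(S;a_j|Z=z).
\end{aligned}$$

Each $j\in\mathcal J\setminus F$ contributes to (13) a factor equal to $1$ if $j\in K$ and to $r_j$ otherwise. These factors are conditionally independent, and the mean of each is one plus the sum just bounded. This proves (13).

2) *Two small revealing sets cannot point to different values of $N$.* Let $Z'$ be a conditionally independent copy of $Z$ given $\Pi$, drawn independently of $F$. Define $K'$ and $N'$ from $(Z',\Pi)$ as $K$ and $N$ are defined from $(Z,\Pi)$. Consider the event

$$\mathcal B=\{Z\text{ and }Z'\text{ regular},\ |K|+|K'|\le d-1,\ N\ne N'\}.$$

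We show that $\mathsf P(\mathcal B)=o(1)$.

Put $F^+=F\cup K\cup K'$. Run the decoder of Lemma 2 with this erasure set and the *opposite* state:

$$\hat N=g(D,1-S,F^+,\hat a_{\mathcal J\setminus F^+}).$$

On $\mathcal B$, the bit $\hat N$ differs from $N$ or from $N'$. By symmetry, $\mathsf P(\mathcal B)\le2\mathsf P(\mathcal B,\hat N\ne N)$.

Fix $\Lambda>0$ and let $\Lambda'=\Lambda\gamma^{-3d}$. For a set $\mathcal F$ of positions, define the event

$$\mathcal G(\mathcal F)=\Bigl\{Z\text{ regular},\ \prod_{j\in\mathcal J\setminus\mathcal F}r_j\le\Lambda',\ g(D,1-S,\mathcal F,\hat a_{\mathcal J\setminus\mathcal F})\ne B_Q(1-S)\Bigr\}.$$

On $\mathcal B$, removing the positions of $K'$ from the product in (13) multiplies it by at most $\gamma^{-3d}$. Markov's inequality therefore gives

$$\mathsf P(\mathcal B,\hat N\ne N)\le c/\Lambda+\mathsf P\bigl(\mathcal B\cap\mathcal G(F^+)\bigr).$$

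Given $(Z,Z',\Pi)$, the set $F^+$ has the law of $F$ conditioned on containing $K\cup K'$. On $\mathcal B$ this law is at most $\delta^{1-d}$ times the law of $F$. Hence

$$\mathsf P\bigl(\mathcal B\cap\mathcal G(F^+)\bigr)\le\delta^{1-d}\,\mathsf P(\mathcal G(F)).$$

An outcome $(z,s,\mathcal F,\hat a_{\mathcal J\setminus\mathcal F})$ has probability

$$\mathsf P(Z=z)\,\mathsf P(S=s|Z=z)\,\mathsf P(F=\mathcal F)\prod_{j\in\mathcal J\setminus\mathcal F}q_{s,j}(\hat a_j|z).$$

If the outcome lies in $\mathcal G(F)$, this is at most $\Lambda'/\gamma$ times the probability of the same outcome with $s$ replaced by $1-s$. The latter outcome is an error of $g$. Thus $\mathsf P(\mathcal G(F))\le\Lambda'p_e/\gamma$.

By Lemma 2, $\delta^{1-d}p_e=o(1)$, so $\mathsf P(\mathcal B)\le2c/\Lambda+o(1)$. Since $\Lambda$ is arbitrary, $\mathsf P(\mathcal B)=o(1)$.

3) *Counting.* For $b\in\{0,1\}$ and $0\le l\le d-1$, let

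$$\alpha_b(l)=\mathsf P(Z\text{ regular},\ |K|\le l,\ N=b\mid\Pi),\qquad\mu(l)=\mathsf E[\alpha_0(l)+\alpha_1(l)].$$

Let $l+l'=d-1$. Conditional independence gives $\mathsf E[\alpha_b(l)\alpha_{1-b}(l')]\le\mathsf P(\mathcal B)$. Bounding the larger and the smaller of the two numbers separately,

$$\alpha_b(l)+\alpha_{1-b}(l')\le\max_{b'}\mathsf P(N=b'|\Pi)+\sqrt{\alpha_b(l)\alpha_{1-b}(l')}.$$

By Lemma 2, Pinsker's inequality and step 2, the right side has mean at most $1/2+o(1)$. Summing over $b$ gives $\mu(l)+\mu(l')\le1+o(1)$, and summing over $l$ gives $\sum_l\mu(l)\le d/2+o(1)$. Finally,

$$\mathsf E\bigl[|K|\,\mathbf 1\{Z\text{ regular}\}\bigr]\ge\sum_{l=0}^{d-1}\bigl(\mathsf P(Z\text{ regular})-\mu(l)\bigr),$$

and the lemma follows. ∎

*A differential inequality.* Let $\phi(x)=\min(1,x/\gamma)$ and $\Phi(\lambda)=\mathsf E\,\phi(\pi(Z))$. By (12),

$$\lambda\Phi'(\lambda)=\sum_j\mathsf E\bigl[\phi(\pi(Z))-\phi(\pi_j(Z,a_j))\bigr].$$

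The map $p\mapsto\phi(\min(p,1-p))$ is concave, so each term has nonnegative conditional mean given $Z$. For regular $Z$, the difference is always nonnegative, and it is at least $1-\gamma$ when $a_j$ is revealing. Also, $(Z,a_j)$ and $(Z,\hat a_j)$ have the same law. Hence

$$\lambda\Phi'(\lambda)\ge(1-\gamma)\,\mathsf E\bigl[|K|\,\mathbf 1\{Z\text{ regular}\}\bigr].$$

We have $\mathsf P(Z\text{ regular})\ge\Phi(\lambda)-\rho(\lambda)$, where

$$\rho(\lambda)=\mathsf E\Bigl[\frac{\pi(Z)}\gamma\mathbf 1\{\pi(Z)<\gamma\}\Bigr]+\mathsf P(\iota(Z)>L).$$

Lemma 3 now yields

$$\lambda\Phi'(\lambda)\ge d\bigl(\Phi(\lambda)-\tfrac12\bigr)-d\,\rho(\lambda)-d\,\gamma-o(1).\tag{14}$$

We choose $\gamma$ among the $L$ values $2^{-L-1},\dots,2^{-2L}$. For every $x\ge0$, the sum of $(x/\gamma)\mathbf 1\{x<\gamma\}$ over these values is at most 2. So for one of them, the first term of $\rho$ has integral at most $2/L$ over $0\le\lambda\le1$. The choice depends on the code, but there are only $L$ candidates, so the $o(1)$ in (14) is unaffected.

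By (12), $\mathsf E\,\iota(Z)=\lambda\frac\partial{\partial\lambda}H(S|Z)$, which has integral at most 1. By Markov's inequality the second term of $\rho$ has integral at most $1/L$. Thus $\rho+\gamma$ has integral at most $4/L$.

Multiply (14) by $\lambda^{-d-1}\le2^{d+1}$ and integrate over $[\epsilon,1-1/L]$. Since $\Phi\le1$,

$$\epsilon^{-d}\bigl(\Phi(\epsilon)-\tfrac12\bigr)\le\tfrac12(1-1/L)^{-d}+\frac{2^{d+3}d}L+o(1).$$

At $\lambda=\epsilon$ we also have $H(S|Z)=\mathsf E\,h(\pi(Z))\le\Phi(\epsilon)+h(2^{-L})$. Letting $\delta\to0$ and then $L\to\infty$ proves (11). This completes the proof of Theorem 2. ∎

## V. CONCLUDING REMARKS

The degraded relay channel has a single-letter capacity without state, with causal state, and with state known at all three terminals. We have shown that there is no finite-letter formula when the source knows the state in advance and the destination misses it with small probability. On our family the cost of causality is $2^{-\lceil t\rceil-1}\kappa$ to first order. It is small in bits, but its dependence on the channel records the minimum distance of an inner code, and this distance is unbounded even though the alphabets are fixed.

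Theorem 1 does not exclude expressions with a limit over block lengths or with auxiliary alphabets of unbounded size. Nor does it say that the capacity is uncomputable. We do not know whether an algorithm can approximate it to any given accuracy, or whether a fixed finite look-ahead already rules out a finite-letter formula.

## REFERENCES

[1] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Develop.*, vol. 2, pp. 289–293, 1958.

[2] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inform. Theory*, vol. 9, pp. 19–31, 1980.

[3] S. Sigurjónsson and Y.-H. Kim, "On multiple user channels with causal state information at the transmitters," arXiv:cs/0508096, 2005.

[4] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, pp. 572–584, 1979.

[5] Y.-H. Kim, A. Sutivong, and S. Sigurjónsson, "Multiple user writing on dirty paper," in *Proc. IEEE ISIT*, 2004.

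[6] S. A. Jafar, "Capacity with causal and non-causal side information: A unified view," arXiv:cs/0511001, Theorem 9.

[7] A. Zaidi, S. P. Kotagiri, J. N. Laneman, and L. Vandendorpe, "Cooperative relaying with state available non-causally at the relay," arXiv:0911.4704.

[8] A. Zaidi, S. Shamai, P. Piantanida, and L. Vandendorpe, "Bounds on the capacity of the relay channel with noncausal state at source," arXiv:1104.1057.

[9] J. Körner, "The concept of single-letterization in information theory," in *Open Problems in Communication and Computation*. Springer, 1987.

[10] C. T. Li, "First-order theory of probabilistic independence and single-letter characterizations of network capacity region," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[11] "A single-letter characterization of the broadcast channel capacity region," arXiv:2612.20853.

[12] C. Nair, L. Xia, and M. Yazdanpanah, "Sub-optimality of the Han–Kobayashi achievable region for interference channels," arXiv:1502.02589.

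[13] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[14] "The capacity of a one-bit MIMO channel almost never has an exact expression: Non-analyticity in the power," arXiv:2612.27133.

[15] A. Lapidoth and Y. Steinberg, "A note on multiple-access channels with strictly-causal state information," arXiv:1106.0380.

[16] A. Mazumdar, V. Chandar, and G. W. Wornell, "Update-efficiency and local repairability limits for capacity approaching codes," *IEEE J. Sel. Areas Commun.*, vol. 32, 2014.

[17] J. Villard, P. Piantanida, and S. Shamai, "Secure transmission of sources over noisy channels with side information at the receivers," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[18] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[19] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

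[20] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, pp. 1051–1094, 1996.
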